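\documentclass{article}
\usepackage{amsmath,amssymb,bm,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\NP}{\mathrm{NP}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{center}
{\Large\textbf{Existence and Nonexistence of Explicit Mean Waiting Times}}

\medskip

{\Large\textbf{in Discrete-Time Priority Queues with Markovian Sources}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

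\bigskip

\noindent\textbf{Abstract}

\noindent
We study discrete-time preemptive-resume and nonpreemptive priority queues with one server and $K$ classes. They are fed by independent finite-state Markovian sources with bounded batches and an irreducible joint phase process. We ask when the mean waiting times have an explicit formula for general service times. The answer depends on integers $d_1,\ldots,d_K$ computed from the cycles of the transition graphs. If they all equal one, we give rational formulae in the transition probabilities, two moments of each service time, and finitely many point probabilities. Otherwise, under a nondegeneracy condition and for almost all stable transition probabilities, explicit formulae fail to exist in two senses. For service times bounded by a large $n$, the mean waiting times cannot all be written in radicals, and determining them takes order $n$ expectations of the service times, even if these are chosen adaptively. For single-class sources that can stay idle arbitrarily long, all $d_k$ equal one exactly when every source, up to a bounded displacement of its customers, has geometric idle periods and brings a customer in each active slot.

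\bigskip

\noindent\textbf{Keywords}

\noindent
discrete-time queue, batch Markovian arrivals, priority, mean waiting time, explicit formula, Newton polygon, Galois group

\section{Introduction}

With memoryless arrivals, the mean waiting times in a single-server priority queue are elementary functions of two moments of the service times. With Markovian arrivals, the known solutions usually require the roots of a characteristic equation or the solution of a nonlinear matrix equation \cite{Kham92,Neut89,Stey11,Taki99}.

Discrete time offers exceptions. Viterbi \cite{Vite86} and Neuts \cite{Neut90} found explicit mean delays for superposed on/off sources, and Takine \cite{Taki03} extended their results to general Markovian active periods. Recently, Takine \cite{Taki26} obtained the mean waiting times in $K$-class priority queues. His formulae rest on three assumptions: (i) the classes arrive independently, (ii) idle periods are geometric, and (iii) every active slot brings a customer. He calls a formula explicit if it can be evaluated without solving a fixed-point equation or a system of equations, and he notes that such formulae are unavailable for general correlated arrivals. This leaves open whether other arrival processes have explicit formulae that have simply not been found.

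The purpose of this paper is to locate the boundary. We allow arbitrary finite transition graphs. A source may feed several classes, and a class may be fed by several sources. To classes $1$ to $k$ we attach an integer $d_k$ that depends only on the graphs. If all $d_k$ equal one, the mean waiting times under both disciplines are explicit for all parameter values (Theorem~\ref{thm:yes}). If some $d_k$ exceeds one and the sources are nondegenerate, then for almost all transition probabilities no explicit formula exists (Theorem~\ref{thm:no}). The second statement is the main result. It excludes formulae in radicals. It also excludes arbitrary functions of a fixed number of moments, point probabilities and transform values of the service times.

For single-class sources with unbounded idle periods, the criterion shows that (ii) and (iii) are necessary up to a bounded displacement of customers (Corollary~\ref{cor:idle}). Assumption (i) is not necessary, and bounded idle periods give further solvable models. The negative results concern exact formulae valid for general service times. They do not exclude approximations, infinite series, or formulae for one fixed service time distribution.

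The closest earlier results are the sufficient conditions in \cite{Taki03,Taki26}, and we know of no converse to them. For the M/G/$c$ queue, Gupta et al.\ \cite{Gupt10} showed that two moments do not determine the mean waiting time. Several of our tools are standard. The spectral theory of the first passage matrix is developed in \cite{Gail96}. The quadratic drift argument in Section~\ref{sec:explicit} follows \cite{Fali99,Gros24}, and it leads to a work decomposition of the kind used in \cite{Boxm88}. The link between cycles and orders of eigenvalues is studied in \cite{Akia16}. Generic irreducibility is proved for periodic graph operators in \cite{Faus26}; we need a version for Kronecker products of stochastic matrices and prove it directly. The query model comes from information-based complexity \cite{Trau88}, and the use of incidence varieties to study Galois groups from \cite{Harr79}.

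Section~\ref{sec:model} sets up the model and defines $d_k$. Section~\ref{sec:explicit} derives the explicit formulae. Section~\ref{sec:generic} establishes two generic properties of the sources, which yield the nonexistence theorem in Section~\ref{sec:no}. Section~\ref{sec:special} treats special cases.

The following conventions are used. The column vector of ones is $\bm e$, the unit row vector of state $i$ is $\bm\iota_i$, and $\one(\cdot)$ is an indicator. We write $\bm 1=(1,\ldots,1)\in\C^K$. For a positive integer random variable $H$, the equilibrium variable $\tilde H$ has $\Pr(\tilde H=t)=\Pr(H>t)/\E[H]$ ($t\ge0$). The two generating functions satisfy
\[
\tilde H(z)=\frac{1-H(z)}{\E[H](1-z)}.
\]
A property holds for \emph{generic} parameters if it holds outside the zero set of a polynomial that does not vanish identically on the parameter space.

\section{Model}\label{sec:model}

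Let $\K=\{1,\ldots,K\}$ be the set of classes. There are finitely many independent sources. Each source is a finite strongly connected directed graph, with loops and parallel edges allowed, and each edge $\epsilon$ carries a vector $\bm a(\epsilon)\in\{0,1,\ldots\}^K$. At every slot the source leaves its current state along an edge $\epsilon$ with probability $\theta_\epsilon>0$, and $a_k(\epsilon)$ class $k$ customers arrive. Every source feeds some class and every class is fed by some source. The labeled graphs are fixed, and $\bm\theta=(\theta_\epsilon)$ ranges over a product of open simplices. Cycles are always simple.

Service times are positive integers, independent of each other and of the sources. Those of class $k$ are distributed as $H_k$. The server processes one unit of work in every slot in which work is present, including work that arrives in that slot. Class 1 has the highest priority, and each class is served in order of arrival. The waiting time of a customer is the number of slots from the arrival to the first start of service. For class $k$ it is denoted by $W_k^{\PR}$ in the preemptive-resume queue and by $W_k^{\NP}$ in the nonpreemptive queue. The total unfinished work is denoted by $U$.

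\emph{System $k$} consists of the sources that feed at least one of the classes $1,\ldots,k$, with all customers of the other classes discarded. For source $j$ in system $k$ and $\bm w\in\C^K$, let $\bm A_{k,j}(\bm w)$ be the matrix whose $(i,i')$th element is the sum of $\theta_\epsilon\prod_{\ell\le k}w_\ell^{a_\ell(\epsilon)}$ over the edges from $i$ to $i'$. With $\bm H(z)=(H_1(z),\ldots,H_K(z))$, put
\[
\bm A_k(\bm w)=\bigotimes_j\bm A_{k,j}(\bm w),\qquad
\bm B_k(z)=\bm A_k(\bm H(z)),\qquad
\bm M_k(z)=z\bm I-\bm B_k(z).
\]
These matrices are indexed by the $N_k$ joint states, or \emph{phases}, of system $k$. Let $N=N_K$. A column vector of system $k$ is also regarded as a function of the phase of any larger system. The marginal on system $k$ of a row vector $\bm x$ of a larger system is written $[\bm x]_k$.

\begin{assumption}\label{as:1}
The stochastic matrix $\bm A_K(\bm 1)$ is irreducible.
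\end{assumption}

Let $\bm\pi_k$ be the stationary vector of $\bm A_k(\bm 1)$ and $\lambda_k$ the arrival rate of class $k$. Put $\rho_k=\lambda_k\E[H_k]$, $\rho_k^+=\rho_1+\cdots+\rho_k$, $\rho_0^+=0$ and $\rho=\rho_K^+$.

\begin{assumption}\label{as:2}
$\E[H_k^2]<\infty$ for all $k$, $\rho<1$, and the queue is stationary.
\end{assumption}

The next condition is used only for the negative results. It says that the graph alone does not fix the arrival rate, and it holds whenever every source has a cycle without arrivals.

\begin{assumption}\label{as:3}
Each source has two cycles that differ in the mean number of customers per slot of the highest-priority class fed by that source.
\end{assumption}

We now define the index. For source $j$ in system $k$, let $c_{k,j}(L)$ be the least number of customers of classes $1$ to $k$ carried by a family of vertex-disjoint cycles of total length $L$. Here $L$ runs from $0$ to the number of states, $c_{k,j}(0)=0$, and $c_{k,j}(L)=\infty$ if there is no such family. Let $\mu_{k,j,i}\in[0,\infty]$ be the slope on $[i-1,i]$ of the greatest convex minorant of $c_{k,j}$. The \emph{index} of system $k$ is
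\begin{equation}\label{eq:index}
d_k=\sum_{(i_j)}\max\Big(1-\sum_j\mu_{k,j,i_j},\,0\Big),
\end{equation}
where the outer sum runs over the $N_k$ ways to choose one slope from each source. Lemma~\ref{lem:index} shows that $d_k$ is a positive integer whenever stable parameters exist.

Finally, we say precisely which formulae will be ruled out. Fix $\bm\theta$. Let $\HH_n$ be the set of $K$-tuples of service time distributions with support $\{1,\ldots,n\}$ and $\rho<1$. It is an open subset of an affine space, and it is nonempty if $\sum_k\lambda_k<1$.

A function is \emph{expressible by radicals} on an open subset of $\HH_n$ if it is obtained there from the probabilities $\Pr(H_k=m)$ and arbitrary complex constants by finitely many arithmetic operations and extractions of roots.

A \emph{query} consists of a class $k$ and a real function $f$, and its answer is $\E[f(H_k)]$. A \emph{procedure} chooses each query as an arbitrary function of $\bm\theta$, $n$ and the earlier answers, and it returns an arbitrary function of these data. Thus it may use moments, point probabilities, and values or derivatives of $H_k(z)$ at any point already computed. A complex value counts as two queries. Any finite formula built from such quantities is a procedure whose number of queries does not depend on $n$. Every function on $\HH_n$ can be computed with $K(n-1)$ queries.

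\section{First passage matrices and explicit formulae}\label{sec:explicit}

\subsection{The first passage matrix and the index}

In this subsection we fix $k$, drop it from the matrices and vectors, and write $\sigma=\rho_k^+$. The \emph{net input} over $t$ slots is the work arriving in system $k$ minus $t$. Let $\bm G$ be the transition matrix of the phase from time $0$ to the time when the net input first equals $-1$. Write $\bm B(z)=\sum_m\bm B^{[m]}z^m$. It is known \cite{Neut89} that $\bm G$ is stochastic and is the minimal nonnegative solution of
\begin{equation}\label{eq:G}
\bm G=\sum_{m\ge0}\bm B^{[m]}\bm G^m .
\end{equation}
If $\bm G\bm v=\bm v$, then (\ref{eq:G}) gives $\bm B(1)\bm v=\bm v$. Hence $1$ is a simple eigenvalue, and $\bm G$ has a unique stationary vector $\bm g$. We define
\[
\V=\ker\bm G^{N},\qquad \V^+=\V\oplus\C\bm e,\qquad
\bm E_i=\Res_{z=0}z^i\bm M(z)^{-1}\quad(i=0,1),
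\]
and we call $\bm p=(\Pr(H_\ell=m);\ \ell\in\K,\ m\le2N)$ the \emph{initial probabilities}.

\begin{lemma}\label{lem:G}
Suppose that the service times are bounded.
\begin{enumerate}
\item[(a)] The zeros of $\det\bm M(z)$ in $|z|\le1$ are the eigenvalues of $\bm G$, with the same multiplicities, and $\ker\bm M(z)=\ker(z\bm I-\bm G)$ there.
\item[(b)] $\V$ is the column space of $\bm E_0$, and $\bm G\bm E_0=\bm E_1$. The matrices $\bm E_i$ depend only on $\bm M(z)$ modulo $z^{2N+1}$. Thus $\V$ and the restriction of $\bm G$ to $\V$ depend only on $(\bm\theta,\bm p)$.
\item[(c)] If $\bm G$ has no eigenvalue other than $0$ and $1$, then
\begin{equation}\label{eq:Gexp}
\bm G=\Big(\bm E_1+\frac{\bm e\bm\pi}{1-\sigma}\Big)\Big(\bm E_0+\frac{\bm e\bm\pi}{1-\sigma}\Big)^{-1},
\qquad
\bm g=\frac{\bm\pi}{1-\sigma}\Big(\bm E_0+\frac{\bm e\bm\pi}{1-\sigma}\Big)^{-1}.
\end{equation}
\end{enumerate}
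\end{lemma}

\begin{proof}
Part (a) is classical \cite{Gail96}, and we obtain it together with the others. Since $\sigma<1$, there is an $r_0>1$ such that the spectral radius of $\bm B(r)$ is less than $r$ for $1<r<r_0$. For $1<|z|<r_0$ we therefore have
\[
\bm M(z)^{-1}=\sum_{t\ge0}z^{-t-1}\bm B(z)^t=\sum_{i=-\infty}^{\infty}\bm R_iz^{-i-1},
\]
where $\bm R_i$ counts the expected visits of the net input to level $-i$, by phase. The net input is skip-free downward, so $\bm R_i=\bm G^i\bm R_0$ for $i\ge0$. Also $\bm R_0=(\bm I-\bm P^\circ)^{-1}$, where $\bm P^\circ$ is the substochastic matrix of first returns to level $0$. It follows that
\begin{equation}\label{eq:hol}
\bm M(z)^{-1}-(z\bm I-\bm G)^{-1}\bm R_0\quad\text{is holomorphic in }|z|<r_0 .
\end{equation}
By (\ref{eq:G}), $\bm M(z)=\bm C(z)(z\bm I-\bm G)$ for a polynomial matrix $\bm C(z)$. By (\ref{eq:hol}), $\bm C(z)^{-1}$ is holomorphic in $|z|<r_0$. This proves (a).

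Let $\bm\Pi$ be the spectral projection of $\bm G$ onto $\V$. Then (\ref{eq:hol}) gives $\bm E_i=\bm G^i\bm\Pi\bm R_0$. If $\bm M^*\equiv\bm M$ modulo $z^{2N+1}$, both determinants vanish at $0$ to the same order, which is less than $N$. Hence $\bm M^{-1}-(\bm M^*)^{-1}=\bm M^{-1}(\bm M^*-\bm M)(\bm M^*)^{-1}$ is holomorphic at $0$. This proves (b).

The residue of $\bm M(z)^{-1}$ at $1$ is $\bm e\bm\pi/(1-\sigma)$, because the Perron eigenvalue of $\bm B(z)$ has derivative $\sigma$ there. By (\ref{eq:hol}) it also equals $\bm e\bm g\bm R_0$. In case (c) we have $\bm\Pi+\bm e\bm g=\bm I$, so $\bm G^i\bm R_0=\bm E_i+\bm e\bm\pi/(1-\sigma)$ for $i=0,1$. This gives (\ref{eq:Gexp}).
\end{proof}

\begin{lemma}\label{lem:index}
For bounded service times, $\bm G$ has at most $d_k$ nonzero eigenvalues, counted with multiplicity. For generic $(\bm\theta,\bm p)$ it has exactly $d_k$.
\end{lemma}

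\begin{proof}
The coefficient of $s^L$ in $\det(\bm I-s\bm A_{k,j}(\bm H(z)))$ is a signed sum over the families of disjoint cycles of total length $L$. Its order in $z$ is at least $c_{k,j}(L)$. When this number is finite, the coefficient of $z^{c_{k,j}(L)}$ is a polynomial in $\bm\theta$ and the $\Pr(H_\ell=1)$.

This polynomial is not zero. To see this, set $\Pr(H_\ell=1)=1$. Distinct families give distinct monomials, so the sum is nonzero for some positive edge weights. Conjugation by the Perron eigenvector and division by the Perron eigenvalue turn these weights into transition probabilities, and they multiply the sum by a positive number.

By Newton's polygon theorem, the eigenvalues $\delta_{j,i}(z)$ of $\bm A_{k,j}(\bm H(z))$ are thus generically Puiseux series of orders $\mu_{k,j,i}$. We have
\[
\det\bm M(z)=\prod_{(i_j)}\Big(z-\prod_j\delta_{j,i_j}(z)\Big).
\]
A factor has order $\min(1,\sum_j\mu_{k,j,i_j})$ unless $\prod_j\delta_{j,i_j}(z)$ has leading term $z$. Multiply each initial probability $\Pr(H_\ell=m)$ by $\eta^m$. This multiplies every leading coefficient of order one by $\eta$, so all exceptions disappear for $\eta\ne1$ close to $1$. Hence $\det\bm M(z)$ has order $N_k-d_k$ at $0$ for a dense set of $(\bm\theta,\bm p)$. Its Taylor coefficients up to order $N$ are polynomials in $(\bm\theta,\bm p)$. The order is therefore always at least $N_k-d_k$, with equality generically. Now apply Lemma~\ref{lem:G}(a).
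\end{proof}

\subsection{Mean waiting times}

We restore the subscripts and write $\bm G_k$, $\bm g_k$, $\V_k$ and $\V_k^+$. Let $\bm h_\ell$ be the solution of the Poisson equation
\begin{equation}\label{eq:h}
(\bm I-\bm A_k(\bm 1))\bm h_\ell=\frac{\partial\bm A_k}{\partial w_\ell}(\bm 1)\bm e-\lambda_\ell\bm e,\qquad\bm\pi_k\bm h_\ell=0 .
\end{equation}
It is the same function of the phase for every $k\ge\ell$. Put $\bm y_0=\bm 0$, $u_0=0$, and
\begin{align*}
\bm y_k&=\sum_{\ell\le k}\E[H_\ell]\bm h_\ell,\\
s_k&=\bm\pi_k\bm B_k''(1)\bm e+\rho_k^+(1-\rho_k^+)+2\bm\pi_k\bm B_k'(1)\bm y_k,\\
u_k&=\frac{\rho_k^+}{2}+\frac{s_k}{2(1-\rho_k^+)}+\bm g_k\bm y_k .
\end{align*}
For $\ell\ge2$, let $\bm\beta_\ell$ be the distribution of the phase of system $\ell-1$ at the start of a class $\ell$ service in the nonpreemptive queue.

\begin{lemma}\label{lem:mean}
Under Assumptions~\ref{as:1} and \ref{as:2}, we have $\E[U]=u_K$, and for $k\in\K$,
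\begin{equation}\label{eq:beta}
(1-\rho)[\bm g_K]_k+\sum_{\ell>k}\rho_\ell[\bm\beta_\ell]_k\tilde H_\ell(\bm G_k)=(1-\rho_k^+)\bm g_k,
\end{equation}
\begin{multline}\label{eq:NP}
\sum_{\ell\le k}\rho_\ell\big(\E[W_\ell^{\NP}]+1+\E[\tilde H_\ell]\big)\\
=\frac{\rho_k^+}{2}+\frac{1}{1-\rho_k^+}\Big(\frac{s_k}{2}+(1-\rho)\bm g_K\bm y_k+\sum_{\ell>k}\rho_\ell\big(\bm\beta_\ell\bm y_k+\rho_k^+\E[\tilde H_\ell]\big)\Big).
\end{multline}
If $k=1$ or $\tilde H_k(\bm G_{k-1})$ is nonsingular, then
\begin{equation}\label{eq:PR}
\rho_k\Big(\E[W_k^{\PR}]+1+\frac{\E[\tilde H_k]}{1-\rho_{k-1}^+}\Big)
=u_k-u_{k-1}+\kappa_k\,\bm g_k\big(\tilde H_k(\bm G_{k-1})^{-1}-\bm I\big)\bm y_{k-1},
\end{equation}
where $\kappa_k=(1-\rho_k^+)/(1-\rho_{k-1}^+)$ and the last term is absent for $k=1$.
\end{lemma}

\begin{proof}
Consider the nonpreemptive queue and put $\sigma=\rho_k^+$. Let $S_t$ be the phase of system $k$ at slot $t$. Let $B_t$ and $Y_t$ be the arriving and the unfinished work of classes $1$ to $k$, and let $I_t$ indicate that none of these classes is served. Then $Y_{t+1}=Y_t-1+I_t+B_{t+1}$. The mean of $Y_t$ is finite by Assumption~\ref{as:2} \cite{Neut89}, and hence $\E[I_t]=1-\sigma$.

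Put $Z_t=Y_t+y_k(S_t)$. By (\ref{eq:h}),
\begin{equation}\label{eq:Z}
Z_{t+1}=Z_t+I_t-(1-\sigma)+\xi_{t+1},
\end{equation}
where $\xi_{t+1}=B_{t+1}-\sigma+y_k(S_{t+1})-y_k(S_t)$ is a martingale difference with $\E[\xi_{t+1}^2]=s_k$. The increment $Z_{t+1}^2-Z_t^2$ of a stationary sequence is integrable, so its mean is zero. Squaring (\ref{eq:Z}) thus gives
\begin{equation}\label{eq:Y}
\E[Y_t]=\frac\sigma2+\frac{s_k/2+\E[I_tZ_t]}{1-\sigma}.
\end{equation}
Next, (\ref{eq:G}) gives
\begin{equation}\label{eq:rec}
\E\big[\bm\iota_{S_{t+1}}\bm G_k^{Y_{t+1}}\,\big|\,\text{history up to slot }t\big]=\bm\iota_{S_t}\bm G_k^{Y_t+I_t}.
\end{equation}
By stationarity, $\E[I_t\bm\iota_{S_t}\bm G_k^{Y_t}](\bm I-\bm G_k)=\bm 0$, and therefore
\begin{equation}\label{eq:bal}
\E\big[I_t\bm\iota_{S_t}\bm G_k^{Y_t}\big]=(1-\sigma)\bm g_k .
\end{equation}
For $k=K$ this says that $\bm g_K$ is the phase distribution given an empty queue, and (\ref{eq:Y}) becomes $\E[U]=u_K$.

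For general $k$, $I_t=1$ means that the queue is empty or a class $\ell>k$ is being served. Such a service starts with $Y=0$, and its length is independent of its starting time and of the sources. By (\ref{eq:Z}) and (\ref{eq:rec}), $m$ slots into the service the means of $Z$ and $\bm\iota_S\bm G_k^Y$ are $\bm\beta_\ell\bm y_k+m\sigma$ and $[\bm\beta_\ell]_k\bm G_k^m$. Such slots have stationary probability $\lambda_\ell\Pr(H_\ell>m)$. Substitution in (\ref{eq:bal}) gives (\ref{eq:beta}). Substitution in (\ref{eq:Y}) gives (\ref{eq:NP}), whose left side equals $\E[Y_t]$ by Little's law.

Finally, we use an observation from \cite{Taki26}. Under both disciplines, the next service of the lowest class starts as soon as all higher-class work and all previously started work are finished. The total of this work evolves in the same way in both queues. Hence $W_k^{\PR}$ equals $W_k^{\NP}$ of system $k$. Take $K=k$, subtract (\ref{eq:NP}) for $k-1$ from (\ref{eq:NP}) for $k$, and eliminate $\bm\beta_k$ by (\ref{eq:beta}) for $k-1$. The result is (\ref{eq:PR}).
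\end{proof}

\begin{theorem}\label{thm:yes}
Suppose that Assumptions~\ref{as:1} and \ref{as:2} hold and $d_1=\cdots=d_K=1$. Then $\bm G_k$ and $\bm g_k$ are given by (\ref{eq:Gexp}). Equation (\ref{eq:beta}) for $k=K-1,\ldots,1$ gives $\bm\beta_K,\ldots,\bm\beta_2$ in turn, and (\ref{eq:NP}) and (\ref{eq:PR}) give all mean waiting times. They are rational functions of $\bm\theta$, $\bm p$, and the first two moments of the service times. For $\E[U]$, the same conclusion needs only $d_K=1$.
\end{theorem}

\begin{proof}
Let $d_k=1$. For bounded service times, Lemmas~\ref{lem:G} and \ref{lem:index} show that $\bm G_k$ has no eigenvalue other than $0$ and $1$ and satisfies (\ref{eq:Gexp}). In general, truncate the service times at $n$ and let $n\to\infty$. Any limit of the first passage matrices is a stochastic solution of (\ref{eq:G}), so it equals $\bm G_k$ by minimality. The $\bm E_i$ are eventually constant, and the inverse in (\ref{eq:Gexp}) equals $\bm I-\bm P^\circ$ and stays bounded. Both properties therefore pass to the limit.

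The order of $\det\bm M_k(z)$ at $0$ is always $N_k-1$, so the $\bm E_i$ are rational in $(\bm\theta,\bm p)$. Since $\bm G_k^N=\bm e\bm g_k$,
\[
\tilde H_\ell(\bm G_k)=\bm e\bm g_k+\sum_{m<N}\frac{\Pr(H_\ell>m)}{\E[H_\ell]}\big(\bm G_k^m-\bm e\bm g_k\big).
\]
This matrix is nonsingular, because its eigenvalues lie in $\{1,1/\E[H_\ell]\}$. The theorem now follows from Lemma~\ref{lem:mean}.
\end{proof}

\section{Generic properties of the sources}\label{sec:generic}

If $d_k\ge2$, the matrix $\bm G_k$ generically has an eigenvalue other than $0$ and $1$. This alone does not exclude an explicit formula, because the eigenvalue might cancel from a scalar such as $\bm g_k\bm y_k$. The two lemmas below will rule this out. Assumptions~\ref{as:1} and \ref{as:3} are in force.

\begin{lemma}\label{lem:irr}
For generic $\bm\theta$, the polynomial $\det(z\bm I-\bm A_k(\bm w))$ is a power of $z$ times an irreducible polynomial $q(z,\bm w)\in\C[z,\bm w]$.
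\end{lemma}

\begin{proof}
We regard $\bm\theta$ as a point of the affine space on which the probabilities leaving each state sum to one. We call these probabilities the \emph{row} of that state. For a path $\gamma$ of length $|\gamma|$ that carries $a_\ell(\gamma)$ class $\ell$ customers, put $m_\gamma(s)=s^{|\gamma|}\prod_{\ell\le k}w_\ell^{a_\ell(\gamma)}$. Fix a positive $\bm w$ such that, in each source, $m_\gamma(1)^{1/|\gamma|}$ is not the same for all cycles. By Assumption~\ref{as:3}, such $\bm w$ form a dense open set.

\emph{Step 1: one source.} We show that $\chi(\bm\theta,s)=\det(\bm I-s\bm A_{k,j}(\bm w))$ is irreducible in $\C[\bm\theta,s]$. Let $\delta$ and $\bm v$ be the Perron eigenvalue and right eigenvector of $\bm A_{k,j}(\bm w)$. They are analytic in $\bm\theta>0$.

Given a cycle $\gamma$, we can select one edge out of each state so that $\gamma$ is the only selected cycle. At the corresponding zero-one point $\bm\theta$ we have $\chi=1-m_\gamma(s)$. Two of these polynomials have roots of different moduli. Hence $\delta$ is not constant, and $\chi$ has no nonconstant factor free of $\bm\theta$. Let $\RR\ne\emptyset$ be the set of states on whose rows $\delta$ depends.

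We claim that $\chi$ does not involve the rows outside $\RR$. Let $i\notin\RR$. The derivative of $\delta$ vanishes when probability is moved between two edges out of $i$. By the first-order perturbation formula, $m_\epsilon(1)v_{i'}$ then has the same value for all edges $\epsilon$ from $i$, where $i'$ is the endpoint of $\epsilon$. This value is $\delta v_i$. Now let $\gamma$ and $\gamma'$ be paths from $i$ that stop on first entering $\RR$, at states $o$ and $o'$. For all $\bm\theta>0$,
\begin{equation}\label{eq:paths}
m_\gamma(1/\delta)\,v_o=v_i=m_{\gamma'}(1/\delta)\,v_{o'} .
\end{equation}
Suppose that $o\ne o'$. Let $\Psi(s)$ be the sum of $\Pr(\eta)m_\eta(s)$ over the first passage paths $\eta$ from $o$ to $o'$. Conjugating $\bm A_{k,j}(\bm w)/\delta$ by $\mathrm{diag}(\bm v)$ gives an irreducible stochastic matrix, whose chain reaches $o'$ almost surely. Thus $v_o/v_{o'}=\Psi(1/\delta)$. The power series $\Psi$ has no constant term and does not involve the row of $o'$. For suitable values of the other rows, varying the row of $o'$ makes $1/\delta$ sweep an interval. Then (\ref{eq:paths}) gives $\Psi=m_{\gamma'}/m_\gamma$ identically, so $|\gamma'|>|\gamma|$. By symmetry $|\gamma|>|\gamma'|$, which is absurd.

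Therefore $o=o'$, and $m_\gamma=m_{\gamma'}$ because $\delta$ is not constant. All paths from $i$ to $\RR$ thus have the same endpoint and the same monomial. In particular no cycle avoids $\RR$, and the probabilities of these paths sum to one. The block of $\bm I-s\bm A_{k,j}(\bm w)$ outside $\RR$ then has determinant one, and its Schur complement does not involve the rows outside $\RR$. This proves the claim.

Let $\chi_1$ be an irreducible factor of $\chi$ that vanishes identically at $s=1/\delta$. The value of $\chi_1$ at $s=0$ is a nonzero constant. If $\chi_1$ did not involve the row of some $i\in\RR$, then $\delta$ would stay in a finite set as that row varies, and so would be constant in it. Thus $\chi_1$ involves every row in $\RR$. Since $\chi$ has degree at most one in each row, $\chi/\chi_1$ is free of $\bm\theta$, and hence constant.

\emph{Step 2: superposition.} Let $\Phi(\bm\theta,s,\bm w)=\det(\bm I-s\bm A_k(\bm w))$. For our fixed $\bm w$, its zero set is the image of the product of the hypersurfaces $\{\chi=0\}$ of the sources, under the map that multiplies their coordinates $s$. This set is irreducible. The Perron eigenvalue of $\bm A_k(\bm w)$ is simple, so $\Phi(\cdot,\cdot,\bm w)$ is an irreducible polynomial. Since $\Phi=1$ at $s=0$, every nonconstant factor of $\Phi$ has positive degree in $s$, and it keeps this degree at generic $\bm w$. Hence $\Phi$ is irreducible in $\C[\bm\theta,s,\bm w]$, and by Gauss's lemma also over the field $\C(\bm\theta)$.

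\emph{Step 3: specialization.} The irreducible factors of $\Phi$ over the algebraic closure of $\C(\bm\theta)$ are conjugate. They therefore all vanish at the rational point $(s,\bm w)=(1,\bm 1)$. Since $\partial\Phi/\partial s\ne0$ there, there is only one factor. By the Bertini--Noether theorem \cite[Proposition 9.4.3]{Frie08}, an absolutely irreducible polynomial over $\C(\bm\theta)$ stays irreducible over $\C$ at generic $\bm\theta$. Setting $s=1/z$ completes the proof.
\end{proof}

For such $\bm\theta$, let $\Z\subset\C^{1+K}$ denote the irreducible hypersurface $\{q=0\}$. Near $(1,\bm 1)$ it is the graph of the Perron eigenvalue $\delta(\bm w)$ of $\bm A_k(\bm w)$. In particular, $z$ is not constant on $\Z$.

Let $\Omega$ be the open set of pairs $(\bm\theta,\bm p)$ that give an element of $\HH_{2N+1}$ when the remaining mass of each service time is put at $2N+1$. It contains the pair of every element of $\HH_n$ for $n>2N$.

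\begin{lemma}\label{lem:tilt}
If $d_k\ge2$, then for generic $(\bm\theta,\bm p)\in\Omega$ at least one of $\bm h_1,\ldots,\bm h_k$ lies outside $\V_k^+$.
\end{lemma}

\begin{proof}
The exceptional set is defined by $\bm G_k^N(\bm I-\bm G_k)\bm h_\ell=\bm 0$ for all $\ell\le k$. It is semialgebraic by the Tarski--Seidenberg theorem, since $\bm G_k$ is the minimal nonnegative solution of a polynomial system. It thus suffices to show that it has no interior. Suppose that it has, and take an interior point $(\bm\theta,\bm p)$ at which the generic conclusions of Lemmas~\ref{lem:index} and \ref{lem:irr} hold.

We apply an exponential change of measure. For real $\bm\omega$ near $\bm 1$, let $\delta=\delta(\bm\omega)$. Let $\bm v(\bm\omega)$ be the Perron eigenvector of $\bm A_k(\bm\omega)$, chosen analytically with $\bm v(\bm 1)=\bm e$, and let $\bm\Delta=\mathrm{diag}(\bm v(\bm\omega))$. The vector $\bm v(\bm\omega)$ is a Kronecker product over the sources. Hence
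\[
\bm A^*(\bm w)=\delta^{-1}\bm\Delta^{-1}\bm A_k(\omega_1w_1,\ldots,\omega_Kw_K)\bm\Delta
\]
describes independent sources with the same labeled graphs and with parameters $\bm\theta^*$ near $\bm\theta$. Define $\bm p^*$ by multiplying $\Pr(H_\ell=m)$ by $\delta^m/\omega_\ell$. The pair $(\bm\theta^*,\bm p^*)$ is still exceptional, and
\[
\bm M^*(z)\equiv\delta^{-1}\bm\Delta^{-1}\bm M_k(\delta z)\bm\Delta\pmod{z^{2N+1}} .
\]
Lemma~\ref{lem:G}(b) gives $\V^*=\bm\Delta^{-1}\V_k$.

Differentiating the eigenvector equation shows that $\bm h_\ell$ equals $\partial_\ell\bm v(\bm 1)$ modulo $\bm e$. In the same way, $\bm h_\ell^*$ equals $\omega_\ell\bm\Delta^{-1}\partial_\ell\bm v(\bm\omega)$ modulo $\bm e$. Since $(\bm\theta^*,\bm p^*)$ is exceptional,
\[
\partial_\ell\bm v(\bm\omega)\in\V_k+\C\bm v(\bm\omega),\qquad\ell\le k .
\]
The line spanned by $\bm v(\bm\omega)$ modulo $\V_k$ is therefore constant, which means that $\bm v(\bm\omega)\in\V_k^+$.

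Consider the set of $(z,\bm w)$ at which $z\bm I-\bm A_k(\bm w)$ has a nonzero null vector in $\V_k^+$. It is algebraic and contains the points $(\delta(\bm\omega),\bm\omega)$, which are Zariski dense in $\Z$. So it contains $\Z$. Since $d_k\ge2$, $\bm G_k$ has an eigenvalue $\zeta\ne0,1$, and $(\zeta,\bm H(\zeta))\in\Z$. By Lemma~\ref{lem:G}(a), $\V_k^+$ then contains an eigenvector of $\bm G_k$ for $\zeta$. This is impossible, because $\bm G_k$ has no eigenvalue other than $0$ and $1$ on $\V_k^+$.
\end{proof}

\section{Nonexistence of explicit formulae}\label{sec:no}

\subsection{Service times with fixed moments}

Fix $k$ and a $\bm\theta$ for which the conclusion of Lemma~\ref{lem:irr} holds. Let $n\ge4N+8$, $\nu=n-2N-3$, and $\bm H^0\in\HH_n$. For a $K$-tuple $\bm\phi$ of polynomials of degree less than $\nu$, identified with a point of $\C^{K\nu}$, put
\begin{equation}\label{eq:family}
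\bm H^{\bm\phi}(z)=\bm H^0(z)+z^{2N+1}(1-z)^3\bm\phi(z),\qquad
Q(z,\bm\phi)=q(z,\bm H^{\bm\phi}(z)).
\end{equation}
For small real $\bm\phi$, $\bm H^{\bm\phi}$ lies in $\HH_n$ and has the same initial probabilities and first two moments as $\bm H^0$. In particular, $\V_k$ does not depend on $\bm\phi$. A root of $Q(\cdot,\bm\phi)$ is called \emph{nontrivial} if it differs from $0$ and $1$.

\begin{lemma}\label{lem:roots}
For generic $\bm\phi$, the nontrivial roots are simple and there are at least $\nu$ of them. The Galois group of $Q$ over $\C(\bm\phi)$ acts $\nu$-transitively on them.
\end{lemma}

\begin{proof}
For $r\le\nu$, let $\mathcal X_r$ be the variety of tuples $(\bm\phi,z_1,\ldots,z_r)$ in which the $z_i$ are distinct nontrivial roots. The points $(z_i,\bm H^{\bm\phi}(z_i))$ lie on $\Z$, and prescribing them amounts to prescribing the values $\bm\phi(z_i)$. By Lagrange interpolation, $\mathcal X_r$ is the product of a nonempty Zariski open subset of $\Z^r$ and $\C^{K(\nu-r)}$. It is thus irreducible of dimension $K\nu$.

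The polynomial $Q(\cdot,\bm\phi)$ has a simple root at $1$ for every $\bm\phi$, so it is never zero. The projection of $\mathcal X_r$ to $\bm\phi$ therefore has finite fibers and is dominant. Irreducibility of $\mathcal X_r$ means that the Galois group is transitive on ordered $r$-tuples of distinct nontrivial roots.

The map $(z,\bm\phi)\mapsto(z,\bm H^{\bm\phi}(z))$ is a submersion for $z\ne0,1$, so $dQ\ne0$ at a generic point of $\mathcal X_1$. The irreducible factor of $Q$ that defines $\mathcal X_1$ thus occurs once, and its roots are generically simple.
\end{proof}

The next lemma will be applied with $\bm x=\bm g_k$, $\alpha=1$ and $\bm r=\bm 0$, and also with $\bm x=\bm\beta_{k+1}$.

\begin{lemma}\label{lem:key}
Let $\bm y\notin\V_k^+$ be a fixed column vector. Let $\bm x(\bm\phi)$ be a row vector defined for small real $\bm\phi$. Suppose that there are a polynomial $\alpha(\bm w)$ and a polynomial row vector $\bm r(z,\bm w)$, both independent of $\bm\phi$, with the following properties.
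\begin{enumerate}
\item[(1)] $\bm x\bm e=1$, and the restriction of $\bm x$ to $\V_k$ does not depend on $\bm\phi$.
\item[(2)] If $\bm v$ is an eigenvector of $\bm G_k$ for $\zeta\ne0,1$, and $\bm w=\bm H^{\bm\phi}(\zeta)$, then $\alpha(\bm w)\ne0$ and $(\alpha(\bm w)\bm x+\bm r(\zeta,\bm w))\bm v=0$.
\item[(3)] For some $\bm w^*$ with $w_1^*=\cdots=w_k^*=1$, we have $\alpha(\bm w^*)\ne0$ and $\bm r(1,\bm w^*)=\bm 0$.
\end{enumerate}
Then, on every neighborhood of $\bm\phi=\bm 0$, computing $F=\bm x\bm y$ takes more than $\nu/(d_k-1)-1$ queries in the worst case, and $F$ is not expressible by radicals over $\C(\bm\phi)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:roots}, after an arbitrarily small real shift of $\bm\phi$ we may assume that the nontrivial roots are simple at $\bm\phi=\bm 0$. Let $\zeta_1,\ldots,\zeta_m$ be the eigenvalues of $\bm G_k$ other than $0$ and $1$. Since $\bm y\notin\V_k^+$, we have $1\le m\le d_k-1$. The $\zeta_i$ extend to holomorphic roots for small complex $\bm\phi$. For real $\bm\phi$ they remain the eigenvalues other than $0$ and $1$, because the multiplicities of $0$ and $1$ do not change.

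Put $P_i=(\zeta_i,\bm H^{\bm\phi}(\zeta_i))$, a smooth point of $\Z$. Let $\bm v_i$ be a nonzero column of $\adj(z\bm I-\bm A_k(\bm w))$ at $P_i$. It is an eigenvector for $\zeta_i$, and
\[
\C^{N_k}=\V_k^+\oplus\C\bm v_1\oplus\cdots\oplus\C\bm v_m .
\]
Conditions (1) and (2) therefore determine $\bm x$ as a rational function of $P_1,\ldots,P_m$, and we may write $F=f(P_1,\ldots,P_m)$. By the description of $\mathcal X_m$, the map $\bm\phi\mapsto(P_1,\ldots,P_m)\in\Z^m$ is a submersion. Implicit differentiation shows that the derivative of $P_i$ in a direction $\bm\psi$ depends only on $\bm\psi(\zeta_i)$. Hence there are holomorphic $K$-vectors $\bm c_i$ and $\bm b_i$ such that
\begin{equation}\label{eq:dF}
dF(\bm\psi)=\sum_{i=1}^m\bm c_i\cdot\bm\psi(\zeta_i),\qquad
d\zeta_i(\bm\psi)=\bm b_i\cdot\bm\psi(\zeta_i).
\end{equation}

\emph{Step 1: one root does not cancel.} Number the roots so that $\bm y$ has a nonzero component along $\bm v_1$ at $\bm\phi=\bm 0$. We claim that $\bm c_1\not\equiv\bm 0$. Otherwise $f$ does not depend on $P_1$. Fix $P_2,\ldots,P_m$ and move $P_1$ in $\Z$. Then $\bm x$ is fixed on $\V_k^+$, on $\bm v_2,\ldots,\bm v_m$ and on $\bm y$, so $\bm x$ is constant. Thus
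\[
\big(\alpha(\bm w)\bm x+\bm r(z,\bm w)\big)\adj\big(z\bm I-\bm A_k(\bm w)\big)=\bm 0
\]
on an open subset of $\Z$, and by irreducibility on all of $\Z$. At $(1,\bm w^*)\in\Z$ the adjugate is a nonzero multiple of $\bm e\bm\pi_k$. Condition (3) then gives $\bm x\bm e=0$, contrary to (1).

Also $\bm b_1\not\equiv\bm 0$, since $z$ is not constant on $\Z$. There is therefore a nonempty open set $\mathcal O$ of small real $\bm\phi$ on which $\bm c_1\ne\bm 0$ and $\bm b_1\ne\bm 0$.

\emph{Step 2: queries.} Suppose that a procedure computes $F$ with $T$ queries, where $(T+1)m\le\nu$. Call a linear functional \emph{sparse} if it has the form $\bm\psi\mapsto\sum_i\bm c_i\cdot\bm\psi(z_i)$ with at most $m$ distinct points $z_i$ and nonzero vectors $\bm c_i$. Call the $z_i$ its \emph{nodes}. A point is a node of a space of functionals if it is a node of some sparse element of that space.

A space of dimension at most $T$ has finitely many nodes. Indeed, a maximal independent family of its sparse elements has at most $Tm$ nodes. Any other sparse element is a combination of these. It has no new node, because evaluations at $(T+1)m\le\nu$ distinct points are linearly independent.

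The answer to a fixed query is a real affine function of $\bm\phi$. Let $\mathcal L_t(\bm\phi)$ be the complex span of the linear parts of the first $t$ queries made on input $\bm\phi$. We construct $\bm\phi_t\in\mathcal O$ ($t=0,\ldots,T$) such that $\zeta_1(\bm\phi_t)$ is not a node of $\mathcal L_t(\bm\phi_t)$. Any $\bm\phi_0\in\mathcal O$ will do. Given $\bm\phi_t$, let $\mathcal S_t$ be the set of inputs in $\mathcal O$ that give the same answers to its first $t$ queries. It is an open subset of an affine space, and all its inputs receive the same first $t+1$ queries. By (\ref{eq:dF}), $d\zeta_1\notin\mathcal L_t(\bm\phi_t)$ at $\bm\phi_t$, so $\zeta_1$ takes infinitely many values on $\mathcal S_t$. We can thus choose $\bm\phi_{t+1}\in\mathcal S_t$ at which $\zeta_1$ avoids the nodes of $\mathcal L_{t+1}$.

The output of the procedure is constant on $\mathcal S_T$, so $dF\in\mathcal L_T(\bm\phi_T)$ at $\bm\phi_T$. By (\ref{eq:dF}) and Step 1, $\zeta_1(\bm\phi_T)$ is then a node, which is a contradiction. Hence $T>\nu/m-1$.

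\emph{Step 3: radicals.} Let $\mathbb F$ be the splitting field of $Q$ over $\C(\bm\phi)$. It contains $F$ and the elements of the $\bm c_i$. The partial derivatives in $\bm\phi$ extend uniquely to $\mathbb F$, so they commute with the Galois group. An automorphism that fixes $F$ therefore fixes $dF$. Since $2m\le\nu$, it follows from (\ref{eq:dF}) that it preserves the set $\mathcal T=\{\zeta_i:\bm c_i\not\equiv\bm 0\}$. By Step 1, $1\le|\mathcal T|<\nu$.

By Lemma~\ref{lem:roots}, an automorphism that fixes all conjugates of $F$ preserves every set of $|\mathcal T|$ nontrivial roots. It is thus the identity, and $\mathbb F$ is the normal closure of $\C(\bm\phi)(F)$. The Galois group is $5$-transitive, so one of its subgroups maps onto the symmetric group $S_5$. The group is not solvable, and $F$ is not expressible by radicals.
\end{proof}

\subsection{The two priority queues}

\begin{theorem}\label{thm:no}
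Suppose that Assumptions~\ref{as:1} and \ref{as:3} hold and $d=\max_kd_k\ge2$. For generic $\bm\theta$ with $\sum_k\lambda_k<1$, for every $n\ge4N+8$, and for each of the two priority disciplines, the following statements hold.
\begin{enumerate}
\item[(a)] Every procedure that computes the $K$ mean waiting times on $\HH_n$ needs more than
\[
\frac{n-2N-3}{d-1}-1
\]
queries in the worst case.
\item[(b)] There is no nonempty open subset of $\HH_n$ on which all $K$ mean waiting times are expressible by radicals.
\end{enumerate}
If $d_K\ge2$, both statements also hold for the single function $\E[U]$.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:yes}, $K(2N+2)$ queries suffice when $d=1$. Thus, for generic $\bm\theta$, the number of queries needed is either bounded or of exact order $n$. The restriction to generic $\bm\theta$ cannot be dropped, since special transition probabilities can make the arrivals i.i.d.
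\end{remark}

\begin{proof}
By Lemmas~\ref{lem:irr} and \ref{lem:tilt}, a generic $\bm\theta$ has two properties for every $k$ with $d_k\ge2$. First, $q$ is irreducible. Second, for generic $\bm p$,
\begin{equation}\label{eq:good}
\text{not all of }\bm h_1,\ldots,\bm h_k\text{ lie in }\V_k^+ .
\end{equation}
When $\bm p$ is fixed, $\V_k^+$ is fixed, while the mean service times still range over an open set.

For a dense set of $\bm H^0\in\HH_n$, we shall find a function $F=\bm x\bm y$ as in Lemma~\ref{lem:key}. On the family (\ref{eq:family}), it will be an affine combination of the mean waiting times with constant coefficients. This gives (a). It also gives (b), because expressions by radicals are holomorphic with nonzero denominators on some smaller open set, and can be restricted to a family through a point of that set. Below, ``constant'' means independent of $\bm\phi$. All $\rho_\ell$, $\E[\tilde H_\ell]$, $\bm y_\ell$ and $s_\ell$ are constant. So are $\bm G_\ell$, $\bm g_\ell$ and the matrices $\tilde H_i(\bm G_\ell)$ whenever $d_\ell=1$.

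\emph{The preemptive-resume queue.} Let $k$ be the smallest class with $d_k\ge2$. By (\ref{eq:PR}), $\rho_k\E[W_k^{\PR}]$ is a constant plus $\bm g_k\bm y$, where
\[
\bm y=\bm y_k+\kappa_k\big(\tilde H_k(\bm G_{k-1})^{-1}-\bm I\big)\bm y_{k-1}.
\]
The vector $\bm x=\bm g_k$ satisfies (1)--(3) with $\alpha=1$ and $\bm r=\bm 0$. It remains to show that, under (\ref{eq:good}), $\bm y\notin\V_k^+$ for a dense set of means. For $k=1$ this is clear.

Let $k\ge2$. Define $\bm D$ as the inverse of $\sum_{m<N}\Pr(H_k>m)\bm G_{k-1}^m$ on $\V_{k-1}$, extended by $\bm D\bm e=\bm 0$. It does not depend on the means, and modulo $\bm e$,
\[
\frac{\bm y}{\E[H_k]}\equiv\bm h_k+\frac{\lambda_k\bm y_{k-1}}{1-\rho_{k-1}^+}+\kappa_k\bm D\bm y_{k-1}.
\]
Suppose that this lies in $\V_k^+$ for an open set of means. On the right side only $\kappa_k$ varies with $\E[H_k]$, so $\bm D\bm y_{k-1}\in\V_k^+$. Hence
\[
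(1-\rho_{k-1}^+)\bm h_k+\lambda_k\bm y_{k-1}
=\bm h_k+\sum_{\ell<k}\E[H_\ell](\lambda_k\bm h_\ell-\lambda_\ell\bm h_k)\in\V_k^+ .
\]
Varying the other means puts every $\bm h_\ell$ ($\ell\le k$) in $\V_k^+$, contrary to (\ref{eq:good}).

\emph{The nonpreemptive queue.} Let $k$ be the largest class with $d_k\ge2$, and take $\bm y=\bm y_k$. Under (\ref{eq:good}), it lies outside $\V_k^+$ for a dense set of means. If $k=K$, take $\bm x=\bm g_K$ and use (\ref{eq:NP}). Since $\E[U]=u_K$, this case also proves the assertion on $\E[U]$.

If $k<K$, then $\bm g_K$ is constant, and so are $\bm\beta_K,\ldots,\bm\beta_{k+2}$ by (\ref{eq:beta}). By (\ref{eq:NP}), $\bm\beta_{k+1}\bm y_k$ is an affine combination of the mean waiting times. We take $\bm x=\bm\beta_{k+1}$.

On $\V_k$, the vector $\bm g_k$ vanishes and every $\tilde H_\ell(\bm G_k)$ is constant and invertible. Restricting (\ref{eq:beta}) to $\V_k$ therefore gives (1). Applying (\ref{eq:beta}) to an eigenvector for $\zeta$ and multiplying by $1-\zeta$ gives (2), with
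\[
\alpha(\bm w)=\lambda_{k+1}(1-w_{k+1}),\qquad
\bm r(z,\bm w)=(1-\rho)(1-z)[\bm g_K]_k+\sum_{\ell>k+1}\lambda_\ell(1-w_\ell)[\bm\beta_\ell]_k .
\]
Here $\alpha\ne0$ because $|\zeta|\le1$, $\zeta\ne1$ and $\Pr(H_{k+1}=1)>0$. Condition (3) holds with $w_{k+1}^*=0$ and all other $w_\ell^*=1$.
\end{proof}

\section{Special cases}\label{sec:special}

We apply the criterion to three families of sources.

\subsection{Sources with unbounded idle periods}

Suppose that every source can stay idle arbitrarily long, that is, has a cycle without arrivals. Assumption~\ref{as:3} then holds automatically.

\begin{corollary}\label{cor:idle}
For such sources, $d_1=\cdots=d_K=1$ if and only if each source has a state $0$ and an integer function $\psi$ on its states, with $\psi(0)=0$, such that
\begin{equation}\label{eq:psi}
a_\ell(\epsilon)+\psi(i')-\psi(i)\ge\one(i'\ne0)\quad\text{for every edge $\epsilon$ from $i$ to $i'$},
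\end{equation}
where $\ell$ is the highest-priority class fed by the source. Under Assumption~\ref{as:1}, Theorem~\ref{thm:yes} applies in this case and Theorem~\ref{thm:no} applies otherwise.
\end{corollary}

\begin{proof}
The smallest slope of every source is zero. By (\ref{eq:index}), $d_k=1$ if and only if all other slopes are at least one, that is, $c_{k,j}(L)\ge L-1$ for all $j$ and $L$. Since $c_{k,j}$ is nondecreasing in $k$, it is enough to test each source at $k=\ell$.

Summing (\ref{eq:psi}) over a family of disjoint cycles gives $c_{\ell,j}(L)\ge L-1$. Conversely, suppose that this inequality holds. A cycle without arrivals is then a loop, say at state $0$. A cycle through $0$ of length $L$ carries at least $L-1$ class $\ell$ customers. A cycle that avoids $0$ can be combined with the loop, so it carries at least $L$. The edge weights $a_\ell(\epsilon)-\one(i'\ne0)$ thus have no negative cycle. Take $-\psi(i)$ to be the least weight of a path from $0$ to $i$.
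\end{proof}

To interpret (\ref{eq:psi}), regard its left side as the batch size of a second stream on the same graph. That stream is in state $0$ after every slot without arrivals. Its idle periods are therefore geometric, and they alternate independently with active periods in which every slot brings a customer. It is a stream of the kind assumed in \cite{Taki26}. The cumulative counts of the two streams agree at every visit to state $0$ and never differ by more than $\max|\psi|$. Between these visits the second stream brings a customer in every slot, so corresponding customers arrive at most $\max|\psi|$ slots apart.

In this sense (ii) and (iii) are necessary for the highest-priority class of each source. Condition (\ref{eq:psi}) does not restrict its other classes, so (i) is not necessary. If $\psi=0$ for all sources, every $\bm g_k$ and $\bm\beta_k$ is concentrated on the phase $(0,\ldots,0)$. Then (\ref{eq:NP}) and (\ref{eq:PR}) reduce to the relations between unfinished work and waiting times in \cite{Taki26}.

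When $\psi\ne0$, initial probabilities can enter the formula. Let $K=1$ and consider customers who arrive in pairs, two slots apart. State $0$ has a loop without arrivals, of probability $\theta$, and the cycle $0\to1\to2\to0$ carries $1,0,1$ customers. Put $r=\Pr(H_1=1)$. Substitution in (\ref{eq:G}) shows that the rows of $\bm G_1$ are $\bm g_1,\bm\iota_2,\bm g_1$, where $\bm g_1$ is proportional to $(\theta,0,(1-\theta)r)$. With $\lambda_1=2(1-\theta)/(3-2\theta)$, equation (\ref{eq:NP}) becomes
\[
\E[W_1^{\NP}]=\frac{\rho\,\E[\tilde H_1]}{1-\rho}+\frac{(1-3\lambda_1)(\E[H_1]-1)}{2(1-\rho)}-\frac{\theta(1-r)}{2(\theta+(1-\theta)r)} .
\]

\subsection{Renewal sources with bounded interarrival times}

Let class $k$ customers arrive singly from their own renewal source, whose interarrival times have support $\{1,\ldots,L_k\}$, where $\sum_k1/L_k<1$. The state of a source is the time since its last arrival. All its cycles share a state and carry one customer, so all its $L_k$ slopes equal $1/L_k$. Hence
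\[
d_k=L_1\cdots L_k\Big(1-\sum_{\ell\le k}\frac1{L_\ell}\Big).
\]
All $d_k$ equal one if and only if $L_k=1+L_1\cdots L_{k-1}$ for every $k$. This is Sylvester's sequence $2,3,7,43,\ldots$. For these bounds, the mean waiting times are explicit for all stable interarrival distributions, although the idle periods are not geometric. The priority order matters. For $(L_1,L_2)=(3,2)$ we have $d_1=2$ and $d_2=1$, so $\E[U]$ is explicit while the mean waiting times generically are not.

\subsection{Interrupted Bernoulli sources}

Let each class have its own two-state source. The off and on states have self-transition probabilities $\theta_0,\theta_1\in(0,1)$, and a customer arrives with probability $r$ in each slot spent in the on state. The parameters may differ between classes. If $r=1$ for all sources, this is a model of \cite{Taki26}.

Suppose instead that every source has $0<r<1$ and is correlated in time, that is, $\theta_0+\theta_1\ne1$. Then $d_k=2^k$, and the characteristic polynomial of a source is
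\[
z(z-\theta_0)-(1-r+rw)(\theta_1z+1-\theta_0-\theta_1).
\]
It has degree one in $w$ with coprime coefficients, so it is irreducible. The sources have separate variables $w_k$. As in Step 2 of Lemma~\ref{lem:irr}, $\det(z\bm I-\bm A_k(\bm w))$ is therefore irreducible. Moreover, $\bm B_k(0)$ is nonsingular, so $\V_k^+=\C\bm e$, and $\bm h_1$ is not constant. These are the only generic properties used in the proof of Theorem~\ref{thm:no}. Its conclusions thus hold for \emph{every} such choice of parameters with $\sum_k\lambda_k<1$, however close $r$ is to one.

\end{document}
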